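# How Thin Can Grid Clusters Be? Approximability Thresholds for the Generalized TSP

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Generalized Traveling Salesman Problem (GTSP) on grid clusters, $n$ points are grouped by the cells of a grid, and a shortest cycle through one point of each nonempty cell is sought. Square cells admit a PTAS. We study how approximability depends on the shape of the cell. For planar cells of aspect ratio $A$, we find a $(1+\varepsilon)$-approximate tour in time $2^{O(\sqrt A/\varepsilon^4)}n^{O(1)}$. Under Gap-ETH, the square root is optimal. Thus a PTAS exists for $A=O(\log^2n)$ and, under that hypothesis, does not exist for $A=\omega(\log^2 n)$. We obtain the corresponding threshold for box cells of every shape in every fixed dimension. For unrestricted $A$ and any fixed $\delta>0$, we give a polynomial time $O(\log^{2+\delta}A)$-approximation. A ratio of $O(\log^{2-\delta}A)$ is impossible unless NP has randomized quasi-polynomial algorithms. The same algorithm improves the ratio for clusters in disjoint $\alpha$-fat planar regions of arbitrary sizes from $O(\alpha)$ to $O(\log^{2+\delta}\alpha)$.

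**Keywords:** Generalized traveling salesman, Grid clusters, Approximation scheme, Hardness of approximation

## 1 Introduction

An instance of the Generalized Traveling Salesman Problem (GTSP) consists of $n$ nodes divided into $k$ clusters. One has to choose a node in each cluster and a shortest cycle through the chosen nodes. Even in the Euclidean plane, the problem is APX-hard for clusters of two nodes [11] and has no constant ratio in general unless P = NP [26]. Hence good approximation requires some geometric restriction on the clusters.

Grid clusters are the simplest such restriction. They were studied for spanning trees by Feremans, Grigoriev and Sitters [14] and for tours by Bhattacharya et al. [4]. Khachay and Neznakhina [21] gave approximation schemes for the unit grid when $k=O(\log n)$ or $k=n-O(\log n)$, and asked whether the problem has a PTAS or is APX-complete. For square cells, a PTAS follows from the work on fat regions, see Mitchell [23] and Chan and Jiang [6].

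These schemes regard the shape of a cell as a constant, so they do not tell how much regularity a grid partition needs. The natural dynamic program, as in [21], remembers which of the clusters meeting a square are visited inside it. With $A\times1$ cells, a square as large as one cell's diameter can meet $\Theta(A)$ clusters, which leads to $2^{\Theta(A)}$ states.

For clusters in disjoint $\alpha$-fat regions, Elbassioni et al. [12] obtained the ratio $9.1\alpha+1$ in time polynomial for every $\alpha$. For arbitrary clusters, the classic ratios are polylogarithmic in the size of the whole instance [16, 1], and recent preprints [27–29] report ratios of about $\log^2k$ in general metrics.

We answer the question of [21] as a function of the cell. The relevant quantity is its *elongation* $\Lambda$, which is roughly the number of cubes of the same volume as the cell that are needed to cover it. In the plane, $\Lambda=\sqrt A$. For every fixed dimension $d\ge2$ we prove the following.

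1. There is an approximation scheme with time complexity $2^{O(\Lambda/\varepsilon^{2d})}n^{O(1)}$ (Theorem 1). Under Gap-ETH, $\Lambda$ cannot be replaced by $o(\Lambda)$, and the reduction works for cells of every shape (Theorem 2). So the threshold for a PTAS is $\Lambda=\Theta(\log n)$.
2. For fixed $\delta>0$, the ratio $O(\log^{2+\delta}\lambda)$ is attainable in polynomial time for arbitrary clusters in $\mathbb R^d$ (Theorem 3). Here $\lambda$ is a local density, which is $O(A)$ for planar grids and $O(\alpha)$ in the setting of [12]. Unless NP has randomized quasi-polynomial algorithms, the exponent 2 is optimal already for planar grids (Theorem 4).

Section 2 fixes the notation. Section 3 contains the scheme and its lower bound, Section 4 treats cells beyond the threshold, and Section 5 lists open questions.

## 2 Problem statement

Let $V=V_1\cup\dots\cup V_k\subset\mathbb R^d$ with $k\ge2$. A *tour* is a cycle with exactly one node from each cluster, and OPT is the minimum Euclidean length of a tour. A connected multigraph with even degrees that touches all clusters can be shortcut to a tour at no cost. Hidden constants may depend on $d$. As usual, arithmetic on coordinates and lengths takes unit time.

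In the *GTSP on grid clusters*, the clusters are the nonempty intersections of $V$ with the cells $\prod_i[m_ia_i,(m_i+1)a_i)$, where $m\in\mathbb Z^d$. The sides $a_1\ge\dots\ge a_d>0$ are part of the input. Put $s=(a_1\cdots a_d)^{1/d}$. The *elongation* is

$$\Lambda=\prod_{i=1}^d\max(1,a_i/s)=\prod_{i=1}^d\max(1,s/a_i).\tag{1}$$

Up to constant factors, the first product counts the cubes of side $s$ that cover a cell, and the second counts the cells that meet such a cube. For example, cells $A\times1\times1$ and $A\times A\times1$ both have $\Lambda=A^{2/3}$.

The *density* of an arbitrary instance is the least integer $\lambda\ge2$ such that every ball, of any radius $r>0$, meets at most $\lambda$ clusters of diameter greater than $r$. For a grid,
$$\lambda=O\Big(\prod_i a_1/a_i\Big)=O(\Lambda^d).$$

A planar region is *$\alpha$-fat* if it occupies at least a $1/\alpha$ fraction of every disk that is centered in it and does not contain it. Clusters lying in disjoint $\alpha$-fat regions have $\lambda\le9\alpha$. Indeed, the region of each counted cluster has area at least $\pi r^2/(4\alpha)$ in the concentric disk of radius $3r/2$.

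## 3 A scheme for the case of slowly growing elongation

We use a shifted dissection with portals and patching, in the manner of Arora [2], with two changes. At scales below the length of a cell, a subproblem is a whole row of cubes rather than one cube. Also, the dissection stops at scale $s$. By (1), this is the scale at which a row has as many cubes as clusters.

### 3.1 Dissection into elongated boxes

Scale so that $s=1$, and let $\varepsilon\le1/8$ be a power of two. It suffices to obtain the ratio $1+O(\varepsilon)$. We use only two properties of the grid:

- **(G1)** each cluster has extent at most $a_i$ in direction $i$;
- **(G2)** each translate of a cell meets $O(1)$ clusters.

Guess a node $v_0$ of an optimal tour and the power of two $L$ with $\mathrm{OPT}\le L<2\,\mathrm{OPT}$. There are polynomially many guesses, since $w\le\mathrm{OPT}\le kw$ for some internode distance $w$. Reduce the cluster of $v_0$ to $\{v_0\}$ and delete all nodes farther than $L$ from $v_0$. Reject the guess if a cluster becomes empty.

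If $L\le1$, then $k=O(\Lambda)$ by (G2), and the Held–Karp algorithm [19] solves the instance in time $2^{O(\Lambda)}n^{O(1)}$. If $L>ka_1/\varepsilon$, then choosing arbitrary nodes loses only $O(ka_1)=O(\varepsilon L)$, and we apply Arora's scheme to them. So assume that
$$1<L\le ka_1/\varepsilon\le k\Lambda/\varepsilon .$$

Let $\bar a_i$ be the least integer power of two that is at least $\min(a_i,2L)$. Clusters have extent at most $\bar a_i$ in direction $i$, and $\bar a_i$ divides $2L$. Define
$$2^J=\bar a_1/\varepsilon,\qquad 2^T=2L/\varepsilon,\qquad b_{j,i}=\max(2^j,\bar a_i/\varepsilon)\quad(0\le j\le T).$$

Choose the shifts $\sigma_i$ independently and uniformly among the multiples of $\bar a_i$ in $[0,2^T)$. The *regions of level $j$* are the half-open boxes cut out by the hyperplanes $x_i\equiv\sigma_i\pmod{b_{j,i}}$. They are nested, and for $j\ge J$ they are cubes. Two regions of the same level are *adjacent* if they share a facet. Write $3R$ for the box concentric with $R$ and three times as large.

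The *leaves* are the regions $R$ of level 0 for which $3R$ meets the ball of radius $L$ about $v_0$. Together with their ancestors and an artificial root above level $T$, they form a tree of bounded degree. Both the size of this tree and the number of possible shifts are $(k\Lambda/\varepsilon)^{O(1)}$.

Fix an arbitrary node of each cluster as its *anchor*. A cluster *belongs* to the regions containing its anchor. By (G2) and (1), only $O(\Lambda/\varepsilon^d)$ clusters belong to a leaf.

An optimal tour running along a hyperplane may alternate very often between clusters of different leaves. We remove these alternations by repeating short parts of the tour. The cost is controlled by a shifting argument as in [20].

**Lemma 1.** *There is a closed walk, depending only on the regions of level 0, that is divided into pieces labeled by leaves so that:*

1. *every cluster has a node on a piece labeled by its leaf;*
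2. *a piece labeled $R$ lies in $3R$, and consecutive pieces have equal or adjacent labels;*
3. *the expected length is at most $\mathrm{OPT}+O(\varepsilon L)$;*
4. *the expected number of changes of label in direction $i$ is $O(L/b_{0,i})$.*

*Proof.* Parametrize an optimal tour $\gamma$ by arc length and extend it as a constant to $[0,2L]$. Divide this range into *$i$-intervals* of length $\bar a_i$. These partitions become finer as $i$ grows. An *$i$-slab* lies between consecutive hyperplanes of level 0 orthogonal to axis $i$. A leaf is specified by one slab in each direction.

The *window* of an $i$-interval $I$ starting at time $t$ is $[\gamma_i(t)-2\bar a_i,\gamma_i(t)+2\bar a_i]$. It contains the $i$-th coordinates of all points of $\gamma(I)$ and of the anchors of all clusters visited during $I$. It meets at most two $i$-slabs, and we call $I$ *split* if it meets two. This has probability at most $5\bar a_i/b_{0,i}\le5\varepsilon$.

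Start with a single traversal of $[0,2L]$ and perform rounds $i=1,\dots,d$. In round $i$, cut every current traversal into traversals of $i$-intervals, which inherit its earlier labels.

- If the interval is not split, label the traversal with the slab containing its window.
- If it is split, replace the traversal by three: there, back, and there again. Label the first with one of the two slabs and the others with the second.

By induction on $i$, the visiting time of every cluster lies in a traversal whose first $i$ labels are the slabs of its anchor. This gives item 1.

Each piece lies within $4\bar a_i$ of its $i$-slab. The windows of two consecutive traversals in round $i$ intersect, so their union has length at most $8\bar a_i\le b_{0,i}$. Their labels are therefore equal or neighboring slabs, and they are equal if neither interval is split. Where several labels change at one point, insert one-point pieces to change them one at a time. This gives item 2.

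Before round $i$, each $i$-interval is traversed at most $3^{i-1}$ times. Hence every split $i$-interval adds $O(\bar a_i)$ length and $O(1)$ changes of the $i$-th label. Later rounds add no changes of this label. There are $2L/\bar a_i$ intervals, so items 3 and 4 follow. ∎

### 3.2 Structured solutions

Put $\eta_j=\varepsilon/(j+1)^2$ and $r=\varepsilon^{-d}$. The *portals* $P(R)$ of a region $R$ of level $j$ are the points of the lattice $\eta_j2^j\mathbb Z^d$ in $3R$. Portals of different regions count as different vertices, distinct from the nodes. For $j<J$ we have $b_{j,1}=b_{0,1}$, and so

$$|P(R)|=O\Big(\eta_j^{-d}\prod_i\frac{b_{j,i}}{2^j}\Big)=O\Big(\frac{(j+1)^{2d}}{\varepsilon^d\,2^j}\prod_ib_{0,i}\Big)=O(\Lambda/\varepsilon^{2d}).\tag{2}$$

For $j\ge J$ we have $|P(R)|=(T/\varepsilon)^{O(1)}$.

**Definition 1.** A *structured solution* assigns a boundary $\partial R\subseteq P(R)$ and a multigraph $F_R$ to each region $R$ of the tree, subject to the following conditions.

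1. $\partial R=P(R)$ below level $J$, $|\partial R|\le2dr$ on levels $J,\dots,T$, and the root has empty boundary.
2. Let $U(R)$ consist of $v_0$, $\partial R$ and the boundaries of the children of $R$. If $R$ is not a leaf, $F_R$ is a multigraph on $U(R)$. If $R$ is a leaf, $F_R$ is a union of possibly closed paths with ends in $U(R)$. Their inner vertices comprise exactly one node from each cluster of $R$ other than $\{v_0\}$.
3. The union of all $F_R$ has even degrees, contains $v_0$, and is connected apart from unused portals.

**Lemma 2.** *For some shift there is a structured solution of length $(1+O(\varepsilon))\,\mathrm{OPT}$.*

*Proof.* Take the walk of Lemma 1, merge consecutive pieces with equal labels, and assign every cluster to one piece given by item 1. If a single piece remains, shortcut it and put it in its leaf.

Otherwise, replace each piece labeled $R$ by a path through its assigned nodes, between the portals of $R$ nearest to its ends. Put these paths in $F_R$, cutting the one through $v_0$ at $v_0$. Join consecutive paths by edges called *links*. This is stage 0, and it costs $O(\eta_0)$ per link.

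After stage $j$, the multigraph will be connected with even degrees, and every link will join portals of adjacent regions of level $j$. For $j\ge J$, the ends of these links define the boundaries. Stage $j\ge1$ has three steps.

(a) If the two regions of a link have the same parent $R$, put the edge in $F_R$. It ceases to be a link.

(b) Suppose that $j\ge J$ and that $t>r$ links run between the children of $R$ and the children of $R'$. Delete an even number of them, leaving one or two. Add to $F_R$ a cycle through the $t$ ends on the side of $R$, and a perfect matching on the ends of the deleted links on that side. Do the same for $R'$. Parity and connectivity are preserved. Any $t$ points in a cube of side $h$ lie on a cycle of length $O(ht^{1-1/d})$ [15], and the matching can be taken no longer than the cycle. So the cost is $O(2^jt^{1-1/d})$, which is $O(\varepsilon2^j)$ per deleted link.

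(c) Replace every remaining link $pp'$, with parent regions $R$ and $R'$, by the path $p\,\bar p\,\bar p'p'$. Here $\bar p\in P(R)$ is nearest to $p$, and $\bar p'\in P(R')$ is nearest to $p'$. Put the outer edges in $F_R$ and $F_{R'}$, and let $\bar p\bar p'$ be the new link. This costs $O(\eta_j2^j)$ per link.

After stage $T$, assign the remaining links to the root. A region has $2d$ adjacent regions, so we obtain a structured solution.

To bound the cost, give weight $b_{j,i}\ge2^j$ to a link between regions of level $j$ that are adjacent in direction $i$. Let $\Phi_j$ be the total weight after stage $j$, and let $\Psi_j$ be the weight, at level $j$, of the links deleted in step (b). Lemma 1 gives $\mathbb E\Phi_0=O(L)$.

Condition on the regions of levels below $j$, which determine the construction up to stage $j-1$. Consider a link in direction $i$. If $b_{j,i}=b_{j-1,i}$, it survives step (a) with unchanged weight. Otherwise it survives with probability $1/2$ and its weight doubles. Therefore
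$$\mathbb E(\Phi_j+\Psi_j)=\mathbb E\Phi_{j-1}.$$
It follows that every $\mathbb E\Phi_j$, and also $\sum_j\mathbb E\Psi_j$, is $O(L)$. The expected cost of all stages is
$$O\Big(\sum_j\eta_j\,\mathbb E\Phi_j+\varepsilon\sum_j\mathbb E\Psi_j\Big)=O(\varepsilon L).\qquad∎$$

### 3.3 Dynamic programming

Listing all connection patterns of the portals would lose a factor $\log\Lambda$ in the exponent. As in [9, 22], we avoid this by the following result of Bodlaender, Cygan, Kratsch and Nederlof.

**Lemma 3 ([5]).** *Let $\mathcal A$ be a family of weighted partitions of a set $S$. In time $|\mathcal A|^{O(1)}2^{O(|S|)}$ one can find a subfamily $\mathcal A'$ of size at most $2^{|S|}$ with the following property. If the join of $\pi\in\mathcal A$ with a partition $\pi''$ is $\{S\}$, then the same holds for some $\pi'\in\mathcal A'$ of no greater weight.*

We process the tree from the leaves upward. For a region $R$, and each choice of the boundaries of $R$ and its children, we keep a list of partial solutions. In each of them, all vertices outside $U(R)$ have even degree and every component meets $U(R)$. The *index* of an entry consists of:

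- the set $S\subseteq U(R)$ of vertices it touches;
- its vertices of odd degree;
- for a leaf, the clusters served so far.

The components of the entry partition $S$. To *reduce* a list is to apply Lemma 3 separately for each index, with lengths as weights.

The list of a leaf starts with the empty graph. Any other list starts with all unions of one final entry per child. We then perform $k+2|U(R)|^2$ rounds, reducing after each one. A round extends every entry, in all possible ways, by at most one edge or path allowed in $F_R$. For given ends and a given set of unserved clusters, only a shortest path is needed, and the Held–Karp algorithm finds it. The number of rounds suffices because two of any three parallel edges can be deleted.

Finally, we discard the entries that leave a cluster of $R$ unserved, have an odd vertex outside $\partial R\cup\{v_0\}$, or have a component missing that set. We pool the rest over the boundaries of the children and reduce once more, with $S$ restricted to $\partial R\cup\{v_0\}$. The final entries of the root are structured solutions.

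No reduction loses the optimum. Suppose that an entry $F$ is completed to a shortest structured solution by a multigraph $X$. Every entry of the same index meets $X$ only in $S$ and gives the same parities. If $S=\emptyset$, the entry is empty. Otherwise every component of $X$ meets $S$, and connectivity of $F\cup X$ means that the partitions of $S$ induced by $F$ and $X$ have join $\{S\}$. By Lemma 3, a retained entry can replace $F$.

---

**Algorithm 1.** Scheme based on elongated boxes

**Input:** an instance of the GTSP on grid clusters and an accuracy $\varepsilon$.
**Output:** a $(1+O(\varepsilon))$-approximate tour.

1. For each guess $(v_0,L)$, prune the instance and settle the two easy cases of Section 3.1.
2. For each remaining guess and each shift, find a shortest structured solution and shortcut it.
3. Return the best tour found.

---

By (2), $|U(R)|=O(\Lambda/\varepsilon^{2d})$. So each choice of boundaries takes time $2^{O(\Lambda/\varepsilon^{2d})}n^{O(1)}$. Since $T=O(\log(k\Lambda/\varepsilon))$, the number of choices per region is
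$$(T/\varepsilon)^{O(r)}\le2^{O(r^2+\log^2(T/\varepsilon))}\le2^{O(1/\varepsilon^{2d})}(k\Lambda)^{O(1)}.$$
Together with Lemma 2, this establishes the main result.

**Theorem 1.** *For fixed $d$ and any $\varepsilon\in(0,1)$, a $(1+\varepsilon)$-approximate solution of the GTSP on grid clusters of elongation $\Lambda$ can be found deterministically in time $2^{O(\Lambda/\varepsilon^{2d})}n^{O(1)}$.*

The theorem also covers clusters lying in pairwise disjoint translates of a convex body $K$, given an enclosing box of volume $O(\operatorname{vol}K)$. Such a box exists by John's theorem. With this box as the cell, (G1) is immediate and (G2) follows by comparing volumes.

### 3.4 Optimality of the exponent

Gap-ETH [10] asserts that, for some constant $c>0$, no algorithm running in time $2^{cN}$ distinguishes satisfiable 3-CNF formulas with $N$ variables and $O(N)$ clauses from those in which every assignment violates a $c$ fraction of the clauses. The linear-size reductions of [24], followed by adding isolated vertices, turn it into this statement:

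**(VC)** *For some $\kappa\in(0,1)$, no algorithm running in time $2^{\kappa N}$ can, given $t$ and a graph with $N$ vertices and at most $N$ edges, distinguish vertex cover number $\tau\le t$ from $\tau\ge t+\kappa N$.*

Put $\theta=\kappa/(40\sqrt d)$. Take such a graph and *any* grid with $\Lambda\ge5N/\theta^d$, scaled so that $s=1$. Call direction $i$ *long* if $a_i\ge1$ and *short* otherwise. Direction $d$ is short.

The cell at the origin contains a box of at least $\Lambda$ integer points whose short coordinates are zero. Let $x_1,\dots,x_{2N}$ be a simple path with unit steps in this box. With $e_d$ the last basis vector, define the *sites*
$$x_j,\qquad x_j'=x_j-e_d,\qquad y_u=\tfrac12(x_{2u-1}+x_{2u})+\tfrac{\sqrt3}2e_d\quad(1\le u\le N).$$
Any two sites are at distance at least 1. For two sites $y_u$, this holds because the midpoints of vertex-disjoint lattice edges are at least 1 apart.

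Introduce the *demands* $\{x_j\}$ and $\{x'_j\}$ for all $j$, and $\{y_u,y_v\}$ for every edge $uv$ of the graph. A closed walk meeting all demands visits at least $4N+\tau$ sites, so its length is at least $4N+\tau$. This length is attained by inserting the sites of a minimum cover into the cycle $x_1\dots x_{2N}x'_{2N}\dots x'_1$.

There are at most $5N$ demands, and the sites of one demand have the same short coordinates. Translate a demand by a vector with long coordinates zero and short coordinates in $(0,\theta)$. It then lies in a single cell, and by (1) at least $\theta^d\Lambda\ge5N$ different cells can be reached in this way. So we can greedily give each demand a cell of its own.

The translated demands are grid clusters with $O(N)$ nodes in total. No site has moved by more than $\theta\sqrt d$, whence
$$|\mathrm{OPT}-(4N+\tau)|\le10N\theta\sqrt d=\kappa N/4 .$$
The two cases of (VC) therefore differ by a factor of at least $1+\kappa/12$. A constant gap remains after rounding the coordinates to rationals.

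**Theorem 2.** *Assume Gap-ETH. For every $d\ge2$ there is $\varepsilon_0>0$ such that the GTSP on grid clusters in $\mathbb R^d$ has no $(1+\varepsilon_0)$-approximation in time $2^{o(\Lambda)}n^{O(1)}$.*

**Corollary 1.**

1. *The GTSP on grid clusters has a PTAS for $\Lambda=O(\log n)$. In the plane, this means $A=O(\log^2n)$.*
2. *Assume Gap-ETH and let $f(n)/\log n\to\infty$. Then there is no PTAS for the instances with $\Lambda\le f(n)$.*

For item 2, use the reduction with $\Lambda=\Theta(N)$. Pad one cluster with nodes very close to an existing node until $n=\lceil2^{cN}\rceil$. For every constant $c>0$ and large $N$, we have $\Lambda\le f(n)$. For small $c$, a polynomial time $(1+\varepsilon_0)$-approximation would contradict (VC).

## 4 The case of fast growing elongation

### 4.1 Approximation in terms of the density

In this subsection the clusters are arbitrary. We reduce the problem to a set cover problem whose sets have at most $q=\lambda+1$ elements. Fix $\delta\in(0,1]$ and put
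$$b=\max(2,\lceil\log^\delta q\rceil),\qquad H=\lceil\log_bq\rceil .$$

The subroutine below combines the recursive splitting of walks [8], the rounding analysis of [16], and the trade-off between degree and height from [7]. Related compressed recursions appear in [28, 29].

**Lemma 4.** *Let a node $u$, a number $L>0$ and a set of uncovered clusters be given. Suppose that a curve of length at most $L$ starting at $u$ visits $\tau$ uncovered clusters. In time $q^{O(1/\delta)}n^{O(1)}$ one can find a connected union of segments that contains $u$, visits $m\ge\tau/(bH)$ uncovered clusters, and has length at most $8L(1+m/q)$.*

*Proof.* We may assume that the curve ends at a node $u'$. We try all $u'$ and keep the outcome with the largest $m$. Put $\ell_0=L$ and $\ell_{j+1}=(1+2/H)\ell_j/b$, so that $b^H\ell_H\le8L$. Let $\Gamma_j$ be a cubic lattice with covering radius $\ell_j/(bH)$.

Define acyclic networks $D_j(p,p')$ recursively. The network $D_H(p,p')$ is a single arc if $|p-p'|\le\ell_H$, and has no arc otherwise. For $j<H$, take layers $0,\dots,b$. The first is $\{p\}$, the last is $\{p'\}$, and each other layer is a copy of the points of $\Gamma_j$ within $2\ell_j$ of $p$. Join each pair of points in consecutive layers by a fresh copy of the corresponding network $D_{j+1}$. The network $D_0=D_0(u,u')$ has size $(bH)^{O(H)}=q^{O(1/\delta)}$.

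A cluster is *near* an arc if it has a node within $\ell_H$ of the tail. A path through $D_0$ has length at most $8L$, and each near cluster can be attached to it at cost $\ell_H\le8L/q$. So it suffices to find a path near $\tau/(bH)$ uncovered clusters.

Some path is near $\tau$ of them. Indeed, cut a curve of length at most $\ell_j$ into $b$ equal parts, and extend the parts from each cut point to a nearest point of $\Gamma_j$. The new parts have length at most $\ell_{j+1}$, and we recurse.

Consider the following linear program. Its variables are a unit flow $x$ through $D_0$, and numbers $f_c(e)\ge0$ for each uncovered cluster $c$ and each arc $e$ near $c$. For a copy $D$ in the recursion, let $x(D)$ be the flow through it and put $f_c(D)=\sum_{e\in D}f_c(e)$. Maximize $\sum_cf_c(D_0)$ subject to $f_c(D)\le x(D)$ for all $c$ and $D$. The optimum is at least $\tau$.

Walk through $D_0$, choosing each outgoing arc with probability proportional to its flow. Let $Z_c$ be the sum of $f_c(e)/x(e)$ over the arcs used. Then $\mathbb EZ_c=f_c(D_0)$.

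Given that the walk enters two sibling copies $D$ and $D'$, its parts inside them are independent. Their mean contributions to $Z_c$ are $f_c(D)/x(D)$ and $f_c(D')/x(D')\le1$. A walk entering $D$ enters exactly $b-1$ of its siblings. Grouping pairs of arcs by the level at which they separate, we get
$$\mathbb EZ_c^2\le\sum_e\frac{f_c(e)^2}{x(e)}+(b-1)\sum_{D\ne D_0}f_c(D)\le bH\,f_c(D_0).$$
By the Cauchy–Schwarz inequality, $\Pr(Z_c>0)\ge f_c(D_0)/(bH)$. So the expected number of near clusters is at least $\tau/(bH)$. This expectation can be computed by dynamic programming for any fixed initial part of the walk, and the method of conditional expectations yields the path. ∎

Guess a node $v_0$ of an optimal tour and reduce its cluster to $\{v_0\}$. The density does not increase. Define
$$\rho(u)=\min_i\max_{v\in V_i}|u-v| .$$
Every tour passes within $\rho(u)$ of $u$. The *price* of a connected set with starting node $u$ is its length plus $\rho(u)$.

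---

**Algorithm 2.** Greedy algorithm with local prices

**Input:** an instance of the GTSP in $\mathbb R^d$ and a number $\delta$.
**Output:** an $O(\log^{2+\delta}\lambda)$-approximate tour.

1. For every $v_0\in V$ and $3\le q\le k+1$, mark only $\{v_0\}$ as covered and perform steps 2 and 3.
2. While uncovered clusters remain, apply Lemma 4 for all nodes $u$ and all powers of two $L\in[w,2kw]$, where $w$ ranges over the internode distances. Select the outcome with the least price per newly covered cluster.
3. Double and shortcut a minimum spanning tree on $v_0$ and the selected nodes.
4. Return the best tour found.

---

Consider the run with the right $v_0$ and $q=\lambda+1$. Cut the optimal tour into node-disjoint paths. The first starts at $v_0$ and has at most $q$ nodes, and the others have exactly $q$ nodes.

We have $\rho(v_0)=0$. Suppose that another path starts at $u$ and has length $\ell$. The ball of radius $\ell$ about $u$ meets more than $\lambda$ clusters, so one of them has diameter at most $\ell$. Thus $\rho(u)\le2\ell$, and the prices of all the paths sum to at most $3\,\mathrm{OPT}$.

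Charge the price of each selected set equally to its newly covered clusters. Suppose that a path of price $p$ still has $\tau$ uncovered clusters, where $1\le\tau\le q$. Lemma 4, with $L$ within a factor 2 of the length of this path, offers the charge
$$\frac{8L+\rho(u)}{m}+\frac{8L}{q}=O(bH)\frac p\tau .$$
Hence the clusters of this path pay at most $O(bH)\,p\,(1+\frac12+\dots+\frac1q)$ in total. The selected sets therefore have total price $O(bH\log q)\,\mathrm{OPT}$.

The term $\rho(u)$ in each price pays for joining the set to the optimal tour. So the selected nodes lie in a connected set of length $O(bH\log q)\,\mathrm{OPT}$, and step 3 loses at most a factor 4. Since $bH=O(\log^{1+\delta}q)$, we arrive at the following result.

**Theorem 3.** *For fixed $d$ and $\delta\in(0,1]$, Algorithm 2 finds an $O(\log^{2+\delta}\lambda)$-approximate tour for any instance of density $\lambda$ in $\mathbb R^d$, in time $n^{O(1/\delta)}$.*

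**Corollary 2.** *For fixed $\delta>0$, the following ratios are attainable in polynomial time in the plane:*

1. *$O(\log^{2+\delta}A)$ for grid clusters of any aspect ratio $A\ge2$;*
2. *$O(\log^{2+\delta}\alpha)$ for clusters in disjoint $\alpha$-fat regions of arbitrary sizes, for any $\alpha\ge2$.*

### 4.2 A lower bound for one column of the grid

We start from the hard Group Steiner Tree instances of Halperin and Krauthgamer [18], which build on [17]. Lemma 5 is essentially their result. We include a proof because the embedding into the grid needs the exact shape of the tree.

We use Label Cover in the following standard form [3, 25, 13]. From a 3-CNF formula of size $N$ and an integer $t$, one constructs in time $N^{O(t)}$ a regular bipartite graph with $m\ge8$ vertices, an alphabet $\Sigma$, and a map $\pi_{uw}:\Sigma\to\Sigma$ for each edge $uw$. A labeling satisfies $uw$ if $\pi_{uw}$ sends the label of $u$ to that of $w$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a $2^{-t}$ fraction. The usual biregular graph is made regular by copying vertices.

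A *letter* is a pair (vertex, label), so there are $\Delta=m|\Sigma|$ letters. Let $H$ be a large integer. For a set $S$ of words of length $H$, let $n_h(S)$ be the number of its distinct prefixes of length $h$. Put
$$\operatorname{cost}(S)=\sum_{h=1}^H\frac{n_h(S)}{m^h},\qquad C=\frac{H^3}{\ln^2H}.$$

**Lemma 5.** *For some $t=O(\log H)$, one can sample $G=2^{O(H)}\Delta^H$ nonempty sets of words of length $H$, called groups, with the following properties. If the formula is satisfiable, some $S$ with $n_h(S)=m^h$ for all $h$ meets all groups. Otherwise, with probability at least $2/3$, every $S$ meeting all groups has cost greater than $C$.*

*Proof.* To sample one group, choose independently, for each word $z$ of length less than $H$, a uniform edge $e_z=uw$ and a uniform map $\beta_z:\Sigma\to\{0,1\}$. After $z$, *allow* the letters $(u,a)$ with $\beta_z(\pi_{uw}(a))=0$ and the letters $(w,a)$ with $\beta_z(a)=1$. Some letter is always allowed. The group consists of the words all of whose letters are allowed.

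Given a labeling that satisfies all edges, one of its $m$ letters is allowed after every $z$. The words in these letters form the required set $S$.

Now let the formula be unsatisfiable, and fix a nonempty $S$ of cost at most $C$. Consider the tree of its prefixes. Call a prefix *reachable* if the vertex of each of its letters lies on the edge chosen just before that letter. For a prefix of length $h$, this has probability $(2/m)^h$. Call $z$ *bad* if it has children $z(u,a)$ and $z(w,a')$ with $uw=e_z$ and $\pi_{uw}(a)=a'$.

Put $K=2^{t/3}$, and let $z$ have $\nu$ children. An end of $e_z$ occurs in more than $K$ of them with probability at most $2\nu/(mK)$. The other edges that make $z$ bad form at most a $K^22^{-t}=1/K$ fraction of all edges. Otherwise, giving each vertex a random label among those occurring with it would satisfy more than a $2^{-t}$ fraction in expectation.

Let $X$ be the sum of $2^{-|z|}$ over the nonempty reachable prefixes, and let $Y$ be the same sum over all reachable bad prefixes. Then $\mathbb EX\le C$ and $\mathbb EY\le3(C+1)/K$. Choose $t$ so that $K\ge12(C+1)$. With probability at least $1/2$, the edges satisfy $X\le4C$ and $Y<1$. Fix such edges. In particular, the empty word is not bad.

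For a reachable $z$, let $\exp(-\varphi(z))$ be the probability that no continuation of $z$ by allowed letters lies in $S$. Put $\psi(y)=-\ln\frac{1+\exp(-y)}2$, so that $\psi\le1$ on $[0,\infty]$.

If $z$ is neither bad nor a leaf, then its children that depend on the same bit of $\beta_z$ are allowed together, with probability $1/2$. Since $\frac{1+xy}2\ge\frac{1+x}2\cdot\frac{1+y}2$ on $[0,1]^2$, we obtain
$$\varphi(z)\le\sum_{z'}\psi(\varphi(z')),\tag{3}$$
where $z'$ runs over the reachable children. For $0\le\theta<1$, concavity of the logarithm with weights $(1\pm\theta)/2$ gives
$$\psi(y)\le\tfrac{1-\theta}2y+\tfrac{1+\theta}2\ln(1+\theta)+\tfrac{1-\theta}2\ln(1-\theta)\le\tfrac{1-\theta}2y+\theta^2.\tag{4}$$

Apply (3) and (4) alternately from the root, and stop with $\psi\le1$ at bad prefixes and leaves. For $\theta=3\ln H/H$, this gives
$$\varphi(\emptyset)\le2\theta^2X+2Y+2(1-\theta)^{H-1}X=O(H).$$

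Thus a random group misses $S$ with probability at least $p=2^{-O(H)}$. Take $G=\lceil2\Delta^H/p\rceil$ independent groups. A union bound over the $2^{\Delta^H}$ sets $S$ completes the proof. ∎

We now place many copies of this tree instance in one column of a grid, at heights forming a Cantor set. Identify the letters with $0,\dots,\Delta-1$ and the groups with $0,\dots,G-1$. Put
$$s_h=Gm(m\Delta)^{H-h},\qquad A=s_0,\qquad\langle z\rangle=\sum_{i\le|z|}z_is_i .$$
For every word $y$ of length $H$ and every group $g$, create the cluster
$$V_{y,g}=\{(\langle z\rangle,\ \langle y\rangle+g):\ z\text{ lies in group }g\}.$$

For $0\le h\le H$, the terms of a coordinate after the $h$-th letter, including $g$, sum to less than $s_h/m$. So the clusters have distinct integer heights, and their abscissas lie in $[0,A)$. They are exactly the clusters of the grid with $A\times1$ cells. For words $z,y$ of equal length $h$, call $(\langle z\rangle,\langle y\rangle)$ a *corner of level $h$*.

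Suppose that the formula is satisfiable, and take $S$ from Lemma 5. Let $z$ be a prefix of $S$ of length $h$, and let $y$ be any word of length $h-1$. One horizontal and one vertical segment, each of length at most $\Delta s_h$, join all $\Delta$ corners $(\langle z\rangle,\langle ya\rangle)$ to their parent corner. Altogether these segments have length at most
$$\sum_{h=1}^Hm^h\Delta^{h-1}\cdot2\Delta s_h=2HA .$$
Vertical segments of length $G$ from the $(m\Delta)^H$ corners of level $H$ so obtained reach all clusters, and add at most $A$. Doubling this connected set gives $\mathrm{OPT}\le6HA$.

Suppose instead that every set meeting all groups costs more than $C$, and take any tour. For each $y$, the words that the tour uses in the clusters $V_{y,g}$ form a set $S_y$ of cost greater than $C$. Call a corner *active* if its two words are prefixes of the two words of a visited node. At least $\Delta^h\,\mathbb E_y\,n_h(S_y)$ corners of level $h$ are active, where $y$ is uniform.

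Around each active corner of level $h\ge1$, take the open square annulus with $\ell_\infty$-radii $s_h/4$ and $s_h/2$. Corners of level $h$ are at least $s_h$ apart in this norm. The annuli of all descendants of a corner lie within $s_h/m+s_{h+1}/2\le s_h/4$ of it. Hence all the annuli are disjoint.

The tour has a node inside the inner square of each annulus. It also has a node outside the outer square, in a cluster with a different prefix of $y$. So it spends length at least $s_h/2$ in the annulus, and its total length is at least
$$\frac12\sum_{h=1}^H\Delta^hs_h\,\mathbb E_y\,n_h(S_y)=\frac A2\,\mathbb E_y\operatorname{cost}(S_y)>\frac{CA}2 .$$

The gap between the two cases is $H^2/(12\ln^2H)$, while $\log A$ and $\log n$ are $O(H\log H\log N)$. Take $H=\lceil\log^cN\rceil$ with a constant $c>2/\delta$. Then the reduction is quasi-polynomial, and the gap is $\omega(\log^{2-\delta}A)$.

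**Theorem 4.** *Let $\delta\in(0,1)$ be fixed. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}N})$, the planar GTSP on grid clusters, with the aspect ratio $A\ge2$ part of the input, has no polynomial time $O(\log^{2-\delta}A)$-approximation. This holds even when all nonempty cells lie in one column.*

An $A\times1$ rectangle is $O(A)$-fat. So, under the same assumption, the exponent 2 is optimal in Theorem 3 and in both parts of Corollary 2.

## 5 Conclusion

The approximability of the GTSP on grid clusters is governed by the elongation of a cell. Under the stated complexity assumptions, a planar grid admits a PTAS up to aspect ratio $\Theta(\log^2n)$ and not beyond, and the best polynomial time ratio for unrestricted $A$ is $(\log A)^{2\pm o(1)}$.

Two questions remain open. We have not optimized the dependence on $\varepsilon$ in Theorem 1, and the best joint dependence on $\varepsilon$ and $\Lambda$ is unknown. Also, our scheme needs cells that are translates of each other. We do not know whether the square root persists for disjoint convex cells of aspect ratio $A$ with arbitrary sizes and orientations.
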